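\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Full Pass-Through in Auctions with Contract Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of \citet{bu2026}, each bidder sinks one of finitely many hidden effort levels before an auction. The auctioneer gains $\omega$ per unit of the winner's quality and pays the winner $t$ per unit. The main theorem of that paper concerns the symmetric equilibrium of the second-price auction, with types drawn independently from a common continuous distribution on a bounded interval. It says that $t=\omega$ is optimal as the number of bidders grows.

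We give a short, self-contained proof. Revenue is welfare minus the bidders' rent. For every number of bidders, welfare is single-peaked in $t$ with its peak at $\omega$. For every $t$, the rent is at most a fixed multiple of the expected gap between the two highest types. These two facts yield the optimality of $\omega$ in the limit, the convergence of the optimal reward factors whenever $\omega$ is large enough to induce extra effort, and the explicit limiting revenues. They also give an error bound for each finite number of bidders, which holds against all monotone contracts.
\end{abstract}

\section{Introduction}
An advertiser has to design her ad before she knows whether it will be shown. A better ad is worth more to her and to the platform, but she loses the design cost if she loses the auction. The platform cannot observe her effort. It can, however, observe the quality of the winning ad and pay for it.

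\citet{bu2026} model this situation by attaching a contract to an auction. Their main theorem states that, in the symmetric equilibrium with many identically distributed bidders, the auctioneer does best by handing her entire benefit from quality to the winner. For two actions, they prove this by expanding the revenue into four terms, excluding unbounded rewards by a separate argument, and maximizing the limit by calculus. For more actions, they construct the equilibrium by a threshold-selection algorithm and transform the limit of the expected second-highest bid by an integration by parts.

We replace these computations by answering two questions.
\begin{enumerate}
\item Which contract maximizes the total utility of the auctioneer and the bidders?
\item How much of that total can the bidders keep?
\end{enumerate}

\subsection{Our Results}
Throughout, types are independent and identically distributed on a bounded interval, there are finitely many actions, and a symmetric equilibrium is played.

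For the first question, the answer is full pass-through, whatever the number $n$ of bidders. A bidder chooses her action to maximize a score that contains the reward factor $t$. Welfare is the average of the same score with $\omega$ in place of $t$. Welfare therefore peaks at $t=\omega$, and it can only fall as $t$ moves away from $\omega$.

For the second question, the bidders' rent is at most a constant times the expected gap between the two highest types. The gap tends to zero, and the constant does not depend on the contract.

Combining the answers gives Theorem~\ref{thm:main}. It contains all three cases of Theorem~3.7 of \citet{bu2026}, with their revenue formulas, and the extension to $m$ actions in their Theorem~B.3. It adds an error bound for finite $n$ and the convergence of the optimal reward factors for general $m$, when $\omega$ exceeds an explicit threshold $K$. We use none of their lemmas: the equilibrium is derived here as well. The proof needs no formula for the expected second-highest bid, no selection algorithm and no first-order condition, and large rewards are not a special case.

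\subsection{Related Work}
\paragraph{Auctions with contracts.}
The model and the full pass-through theorem are due to \citet{bu2026}. The shortest earlier route to the limiting revenue that we know is their proof of Theorem~B.3. We keep two ideas from it: letting a bidder change her action while her bid stays fixed, and integrating over winning probabilities. The limit integral~\eqref{eqn:limit} and its pointwise maximization also appear there. That proof reaches the integral by evaluating payments for one fixed $t$ at a time, so it does not locate the optimal $t$ for large finite $n$. Here the integral is identified as welfare before any limit is taken, with an error that is uniform in $t$. The monotonicity arguments in Lemma~\ref{lem:eq} are condensed counterparts of their Lemmas~3.3 and~5.2.

\paragraph{Investment and entry in auctions.}
The principles behind our proof are classical. Second-price auctions can support efficient investment \citep{stegeman1996,bergemann2002}. Comparing revenue with welfare is standard in auctions with entry \citep{levin1994}, and \citet{moreno2011} show that the two coincide asymptotically under private entry costs. The rent formula comes from the envelope argument of \citet{myerson1981}. Viewing a bidder's optimized payoff as a convex function of her winning probability is the approach of \citet{gershkov2021}.

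\paragraph{Contract theory.}
A risk-neutral agent who receives the principal's whole marginal benefit acts efficiently \citep{shavell1979}. Limited liability ordinarily makes this expensive for the principal; see the survey of \citet{dutting2024}. In the present model, competition returns the surplus to her through the bids.

\subsection{Structure of This Paper}
Sect.~\ref{sec:prelim} fixes the model. Sect.~\ref{sec:spa} contains the whole proof of the main theorem. Sect.~\ref{sec:other} draws consequences for other auctions and contracts, and Sect.~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
We use the model of \citet{bu2026} with identical type distributions.

\paragraph{Bidder.}
There are $n\ge2$ bidders. Their private types are independent, with a common distribution function $D$ that is continuous and strictly increasing on its support $[0,B]$. We write $H(\theta)=D(\theta)^{n-1}$ for the probability that type $\theta$ is the highest.

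Each bidder picks an action $j\in[m]=\{1,\ldots,m\}$, where $m\ge2$, and pays its cost $c_j$ whether or not she wins. Action $j$ produces a bounded random quality $q\ge0$ with distribution $\mathbf{s}_j$. Higher actions cost more, and their quality distributions strictly dominate those of lower actions in the first-order sense. A winner of type $\theta$ gets value $\theta\cdot v_{\tt q}(q)$, where $v_{\tt q}$ is positive, bounded and strictly increasing. With $\mu_j=\E_{q\sim\mathbf{s}_j}[q]$ and $\nu_j=\E_{q\sim\mathbf{s}_j}[v_{\tt q}(q)]$, we thus have
\[
0\le c_1<\cdots<c_m,\qquad 0\le\mu_1<\cdots<\mu_m,\qquad 0<\nu_1<\cdots<\nu_m.
\]
None of these data depends on $n$.

\paragraph{Auction and contract.}
An auction is \emph{standard} if the highest bid wins, ties are broken uniformly, and only the winner pays. A \emph{monotone contract} is a nondecreasing function $T\ge0$ of quality with finite means $\beta_j=\E_{q\sim\mathbf{s}_j}[T(q)]$, so that $0\le\beta_1\le\cdots\le\beta_m$. It is \emph{linear} if $T(q)=tq$ with $t\ge0$. The winner receives $T(q)$. The auctioneer's \emph{revenue} is the winner's payment plus $\omega q-T(q)$, where $\omega>0$ is fixed.

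\subsection{Strategy, Utility, and Equilibrium}
To a bidder of type $\theta$ who plays action $j$, winning is worth
\[
v_j(\theta)=\theta\nu_j+\beta_j .
\]
If she wins with probability $x$ and pays $p$ in expectation, her utility is $xv_j(\theta)-p-c_j$. A strategy is a measurable pair $(a,b)$ that assigns an action and a nonnegative bid to each type. It is a \emph{symmetric equilibrium} if, when all opponents use it, no type gains by switching to another action and bid. In the second-price auction we consider, as \citet{bu2026} do, only \emph{natural} strategies, meaning that $b(\theta)=v_{a(\theta)}(\theta)$.

\section{Second-Price Auction: Equilibrium and Revenue Maximization}\label{sec:spa}
We first describe the equilibrium (Lemma~\ref{lem:eq}), then split its revenue into welfare and rent (Lemma~\ref{lem:split}), and finally optimize the contract (Theorem~\ref{thm:main}).

\subsection{Equilibrium Analysis}
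Fix a monotone contract. Call action $j$ \emph{optimal at} $(\theta,x)$ if it maximizes $xv_j(\theta)-c_j$ over $[m]$. Optimal actions are ordered:
\begin{equation}\label{eqn:order}
\text{if $j$ is optimal at $(\theta,x)$, $k$ is optimal at $(\theta',x')$, $\theta<\theta'$, $x\le x'$ and $x'>0$, then $j\le k$.}
\end{equation}
Indeed, $j>k$ would give $c_j-c_k\le x\,(v_j(\theta)-v_k(\theta))<x'(v_j(\theta')-v_k(\theta'))\le c_j-c_k$.

By~\eqref{eqn:order}, any choice of an optimal action $a(\theta)$ at each point $(\theta,H(\theta))$ is nondecreasing in $\theta$, and the choice is unique at all but at most $m-1$ types.

\begin{lemma}[Symmetric Equilibrium]\label{lem:eq}
In the second-price auction with a monotone contract, a natural strategy $(a,b)$ is a symmetric equilibrium if and only if
\begin{equation}\label{eqn:action}
a(\theta)\text{ is optimal at }(\theta,H(\theta))\text{ for every }\theta.
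\end{equation}
In particular, such an equilibrium exists, it is unique up to finitely many types, and its bid function is strictly increasing.
\end{lemma}
\begin{proof}
Note first that a natural $b$ is strictly increasing whenever $a$ is nondecreasing.

Suppose $(a,b)$ is an equilibrium. Let $M$ be the highest opposing bid, and let $G(y)=\E[\max\{y-M,0\}]$, a convex function. Action $j$ with its natural bid earns $G(v_j(\theta))-c_j$. Assume that $\theta<\theta'$ and $j=a(\theta)>a(\theta')=k$. Then $G$ rises by at least $c_j-c_k>0$ over $[v_k(\theta),v_j(\theta)]$. The interval $[v_k(\theta'),v_j(\theta')]$ is strictly longer and has larger endpoints, so by convexity $G$ rises strictly more over it. Type $\theta'$ then prefers $j$ to $k$, a contradiction. Hence $a$ is nondecreasing, and type $\theta$ wins with probability $H(\theta)$. Changing her action at a fixed bid affects neither this probability nor her payment, which gives~\eqref{eqn:action}.

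Conversely, suppose~\eqref{eqn:action} holds, so that $b$ is strictly increasing. Any bid beats the types below some $z\in[0,B]$ and loses to those above. It wins with probability $H(z)$ and has expected payment $P(z)=\int_0^z b\,dH$. Fix a type $\theta$ and put $V(x)=\max_j\{xv_j(\theta)-c_j\}$. Her best utility with this bid is
\[
V(H(z))-P(z)=V(0)+\int_0^z\bigl(V'(H(s))-b(s)\bigr)\,dH(s).
\]
Apart from finitely many $s$, we have $V'(H(s))=v_j(\theta)$ for an action $j$ optimal at $(\theta,H(s))$. By~\eqref{eqn:order}, $j\ge a(s)$ if $0<s<\theta$, and $j\le a(s)$ if $s>\theta$. The integrand is therefore nonnegative before $\theta$ and nonpositive after it. So $z=\theta$ is best, and $(a(\theta),b(\theta))$ attains this utility.
\end{proof}

\subsection{Welfare and Rent}
Define
\[
\varepsilon_n=\int_0^B n(1-D(z))H(z)\,dz .
\]
The integrand is the probability that exactly one type exceeds $z$, so $\varepsilon_n$ is the expected gap between the two highest types. The integrand is at most $1$ and tends to $0$ pointwise, so $\varepsilon_n\to0$.

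\begin{lemma}[Revenue Is Welfare Minus Rent]\label{lem:split}
Consider a standard auction, a monotone contract, and a symmetric equilibrium $(a,b)$ with strictly increasing $b$. Then~\eqref{eqn:action} holds, and the expected revenue is $W-\rho$, where
\begin{align*}
W&=n\int_0^B\Bigl(H(\theta)\bigl(\theta\nu_{a(\theta)}+\omega\mu_{a(\theta)}\bigr)-(c_{a(\theta)}-c_1)\Bigr)\,dD(\theta),\\
\rho&=\int_0^B\nu_{a(z)}\,n(1-D(z))H(z)\,dz\ \in\ [\nu_1\varepsilon_n,\ \nu_m\varepsilon_n].
\end{align*}
\end{lemma}
\begin{proof}
Type $\theta$ wins with probability $H(\theta)$, and~\eqref{eqn:action} follows as before by changing the action at a fixed bid. Let $U(\theta)$ be a bidder's equilibrium utility plus $c_1$. Type $0$ wins with probability zero and plays action $1$, so $U(0)=0$. Type $\theta'$ can copy the action and bid of type $\theta$, so
\[
U(\theta')-U(\theta)\ge(\theta'-\theta)H(\theta)\nu_{a(\theta)}\qquad\text{for all }\theta,\theta'.
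\]
Applying this in both directions along ever finer partitions gives $U(\theta)=\int_0^\theta H(z)\nu_{a(z)}\,dz$. Hence $n\E[U]=\rho$ by Fubini's theorem. Payments and rewards cancel when we add the auctioneer's revenue to the bidders' utilities. Thus the expected revenue plus $n\E[U]$ equals $W$.
\end{proof}

We call $W$ the \emph{welfare} and $\rho$ the \emph{rent}. Both leave out the unavoidable cost $nc_1$.

\subsection{Optimal Contract Design}
For the contract $T(q)=tq$, let $R_n(t)$, $W_n(t)$ and $\rho_n(t)$ be the expected revenue, welfare and rent in the equilibrium of Lemma~\ref{lem:eq}. Set
\[
K=\min_{j\ge2}\frac{(c_j-c_1)-B(\nu_j-\nu_1)}{\mu_j-\mu_1}.
\]

\begin{theorem}[Full Pass-Through]\label{thm:main}
Consider the second-price auction in the model of Sect.~\ref{sec:prelim}, with linear contracts and the symmetric equilibrium in natural strategies.
\begin{enumerate}
\item[(a)] For every $n$, the maximum $R_n^*=\max_{t\ge0}R_n(t)$ exists, and $R_n^*-R_n(\omega)\le(\nu_m-\nu_1)\varepsilon_n$. The limit $\bar R(t)=\lim_nR_n(t)$ exists for every $t\ge0$. It is maximized at $\omega$, and $R_n^*\to\bar R(\omega)$.
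\item[(b)] If $\omega\le K$, then every $t\in[0,K]$ maximizes $R_n$ for every $n$, and $R_n^*\to B\nu_1+\omega\mu_1$.
\item[(c)] If $\omega>K$, then every sequence $t_n$ of maximizers of $R_n$ converges to $\omega$.
\item[(d)] Let $m=2$ and $\omega>K$, and write $\Delta c=c_2-c_1$, $\Delta\mu=\mu_2-\mu_1$ and $\Delta\nu=\nu_2-\nu_1$. Then
\begin{align*}
\bar R(\omega)&=B\nu_2+\omega\mu_2-\Delta c\left(\ln\frac{\omega\Delta\mu+B\Delta\nu}{\Delta c}+1\right),\\
\bar R(0)&=\begin{cases}
B\nu_1+\omega\mu_1&\text{if }K\ge0,\\[2pt]
B\nu_2+\omega\mu_2-\Delta c\left(\ln\dfrac{B\Delta\nu}{\Delta c}+1+\dfrac{\omega\Delta\mu}{B\Delta\nu}\right)&\text{if }K<0.
\end{cases}
\end{align*}
\end{enumerate}
\end{theorem}

\paragraph{Relation to the original statement.}
For $m=2$, part~(b) gives the first case of Theorem~3.7 of \citet{bu2026}, and parts~(a), (c) and~(d) give the other two. Part~(a) contains their Theorem~B.3.

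\paragraph{Size of the error.}
For types uniform on $[0,1]$ we have $\varepsilon_n=1/(n+1)$. Full pass-through then loses at most $(\nu_m-\nu_1)/(n+1)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $x>0$, an action is optimal at $(\theta,x)$ exactly when it maximizes the \emph{score}
\[
S_j(\theta,x;t)=\theta\nu_j+t\mu_j-\frac{c_j-c_1}{x}.
\]
Substitute $u=D(\theta)^n$ in Lemma~\ref{lem:split}, so that $du=nH\,dD$. With $\theta_n(u)=D^{-1}(u^{1/n})$, we get
\begin{equation}\label{eqn:welfare}
W_n(t)=\int_0^1S_j\bigl(\theta_n(u),u^{1-1/n};\omega\bigr)\,du,
\quad\text{where $j=j(u)$ maximizes }S_j\bigl(\theta_n(u),u^{1-1/n};t\bigr).
\end{equation}

\paragraph{Welfare is single-peaked.}
Let $s\ne t$ lie in the closed interval between $\omega$ and $t$. At a given $(\theta,x)$, let $j$ and $k$ maximize the score for $s$ and for $t$, respectively. The difference $S_j-S_k$ is affine in the reward factor, nonnegative at $s$ and nonpositive at $t$. It is therefore nonnegative at $\omega$, and~\eqref{eqn:welfare} gives
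\begin{equation}\label{eqn:peak}
W_n(t)\le W_n(s)\qquad\text{whenever $s$ lies between $\omega$ and $t$.}
\end{equation}
Taking $s=\omega$ and using the bounds on the rent, we obtain, for all $t\ge0$,
\begin{equation}\label{eqn:sandwich}
R_n(t)\le W_n(\omega)-\nu_1\varepsilon_n\le R_n(\omega)+(\nu_m-\nu_1)\varepsilon_n .
\end{equation}

If $\omega\le K$ and $t\in[0,K]$, then every type below $B$ plays action $1$ under both $t$ and $\omega$, by the definition of $K$. So $W_n(t)=W_n(\omega)$ and $\rho_n(t)=\nu_1\varepsilon_n$, and $t$ attains the first bound in~\eqref{eqn:sandwich}. This proves the optimality claim in~(b).

\paragraph{The limit.}
Fix $t$. The costs are distinct, so $S_j(B,u;t)$ has a unique maximizer $J_t(u)$ for all but finitely many $u\in(0,1)$. Since $(\theta_n(u),u^{1-1/n})\to(B,u)$, the action in~\eqref{eqn:welfare} equals $J_t(u)$ for such $u$ once $n$ is large. The integrands are uniformly bounded, because a maximizer scores at least as much as action $1$ and hence has $(c_j-c_1)/x\le B\nu_m+t\mu_m$. As $\rho_n(t)\to0$, bounded convergence yields
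\begin{equation}\label{eqn:limit}
\bar R(t)=\lim_{n\to\infty}W_n(t)=\int_0^1S_{J_t(u)}(B,u;\omega)\,du .
\end{equation}
Together with~\eqref{eqn:sandwich}, this shows that $\bar R(t)\le\bar R(\omega)$ and $\sup_tR_n(t)\to\bar R(\omega)$.

For $u\in(0,1)$, action $1$ is the unique maximizer of $S_j(B,u;t)$ if $u<x_t$, and it is not a maximizer if $u>x_t$, where
\[
x_t=\min\left\{1,\ \min_{j\ge2}\frac{c_j-c_1}{B(\nu_j-\nu_1)+t(\mu_j-\mu_1)}\right\}.
\]
The cutoff $x_t$ equals $1$ for $t\le K$ and is strictly decreasing for $t\ge K$. In particular, $\bar R(t)=B\nu_1+\omega\mu_1$ for $0\le t\le K$, which completes~(b). For $m=2$, the integral~\eqref{eqn:limit} is
\[
\bar R(t)=B\nu_2+\omega\mu_2-x_t\,(B\Delta\nu+\omega\Delta\mu)+\Delta c\,\ln x_t .
\]
Inserting $x_\omega=\Delta c/(B\Delta\nu+\omega\Delta\mu)$ and $x_0=\min\{1,\Delta c/(B\Delta\nu)\}$ gives~(d).

\paragraph{The maximizers converge.}
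Let $\omega>K$ and $t\ne\omega$, so that $x_t\ne x_\omega$. For $u$ strictly between these two cutoffs, $J_t(u)$ does not maximize $S_j(B,u;\omega)$. Hence $\bar R(t)<\bar R(\omega)$ by~\eqref{eqn:limit}. Now fix $\delta\in(0,\omega)$. By~\eqref{eqn:peak},
\[
\sup_{t\ge0:\ |t-\omega|\ge\delta}R_n(t)\le\max\{W_n(\omega-\delta),\,W_n(\omega+\delta)\}.
\]
The right-hand side tends to a number below $\bar R(\omega)=\lim_nR_n(\omega)$. So for large $n$, every maximizer lies within $\delta$ of $\omega$. This proves~(c).

\paragraph{The maximum exists.}
For $j>k$, the difference $S_j-S_k$ increases strictly with $t$. Raising $t$ thus weakly raises the actions, and with them the rent. With~\eqref{eqn:peak}, this gives $R_n(t)\le R_n(\omega)$ for $t\ge\omega$. A type with a unique optimal action keeps it under small changes of $t$, so $R_n$ is continuous by Lemma~\ref{lem:split} and bounded convergence. It therefore attains its maximum in $[0,\omega]$, which completes~(a).
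\end{proof}

\section{Other Auction Rules and Other Contracts}\label{sec:other}
The two lemmas also recover the revenue equivalence theorem and the existence of a first-price equilibrium \citep[Theorems~4.1 and~5.1]{bu2026}.

\begin{corollary}
Fix a monotone contract. In every standard auction, a symmetric equilibrium with strictly increasing bids has the same expected revenue as the equilibrium of Lemma~\ref{lem:eq}. The first-price auction has such an equilibrium.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:split}, the revenue depends only on $a$, and~\eqref{eqn:action} determines $a$ up to finitely many types.

For the first-price auction, take $a$, $b$ and $P$ from Lemma~\ref{lem:eq} and its proof. Let type $z>0$ play $a(z)$ and bid $P(z)/H(z)$, and let type $0$ play action $1$ and bid $\beta_1$. The ratio is the average of the strictly increasing function $b$ over $[0,z]$, and $a=1$ near $0$. The new bid function is therefore continuous and strictly increasing. Bids outside its range are no better than the nearest endpoint. Bidding like type $z$ wins with probability $H(z)$ and has expected payment $P(z)$. This is the choice solved in the proof of Lemma~\ref{lem:eq}, where $z=\theta$ is best.
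\end{proof}

\citet{bu2026} ask whether linear contracts are optimal, and whether full pass-through survives when the auctioneer's benefit is nonlinear. For monotone contracts and nonnegative monotone benefits, both answers are yes up to a vanishing error.

\begin{corollary}
Replace the benefit $\omega q$ by a nondecreasing function $\Omega(q)\ge0$ with finite mean under every action. In the equilibrium of Lemma~\ref{lem:eq}, no monotone contract earns more than $(\nu_m-\nu_1)\varepsilon_n$ above the expected revenue of the contract $T=\Omega$.
\end{corollary}
\begin{proof}
The benefit does not enter the bidders' utilities, so Lemma~\ref{lem:split} holds with $\E_{q\sim\mathbf{s}_j}[\Omega(q)]$ in place of $\omega\mu_j$. Under $T=\Omega$, condition~\eqref{eqn:action} says that $a(\theta)$ maximizes the integrand of $W$ at every $\theta$. Hence no monotone contract has larger welfare, and the rents of two contracts differ by at most $(\nu_m-\nu_1)\varepsilon_n$.
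\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
Full pass-through is optimal in the limit because it maximizes equilibrium welfare for every $n$, and competition drives the rent to zero uniformly over contracts.

The argument uses symmetry to make each type's winning probability independent of the contract. It does not cover asymmetric equilibria or different type distributions. It also uses bounded types, both for the vanishing gap $\varepsilon_n$ and for the limit~\eqref{eqn:limit}. It would be interesting to know how much of the theorem remains without these assumptions.

\end{document}
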